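# Doubly-sublinear proofs of farness from arbitrary testers

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldreich, Herman and Rothblum gave interactive proofs that a distribution is far from uniform, and that two distributions are far from each other. In these proofs the verifier uses fewer samples than a tester, and the honest prover uses fewer samples than a learner. We show that such proofs can be obtained from *any* tester.

Measure distance by the advantage of an arbitrary class of bounded distinguishers. Consider the claim that a distribution is $\epsilon$-far from a fixed distribution (rather than equal to it), or that two distributions are $\epsilon$-far apart (rather than identical). Suppose that the problem with proximity parameter $\epsilon/3$ has a $T$-sample tester. Then, for every $t$ between $\Theta(1/\epsilon^2)$ and $T$, the claim has a proof system in which the verifier takes $t$ samples and the honest prover takes $O(T^2/t)$ samples. The transformation is black-box, its sample overhead does not depend on the domain size, and the prover sends two bits. It extends to farness from any property that prescribes the conditional distributions on the cells of a partition. The bound $O(T^2/t)$ cannot be improved in general.

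For farness in total variation from an arbitrary convex property over $[n]$, with constant $\epsilon$, we show that the end of this trade-off at $t=O(1)$ still holds up to a factor of $\log n$ (given a tester for proximity $\epsilon/4$), whereas its intermediate points may fail.

## 1 Introduction

An interactive proof for a claim about an unknown distribution [5] is called *doubly-sublinear* if verifying takes fewer samples than testing the claim, and proving takes fewer samples than learning the distribution. Since a tester can play both parties, such a proof can exist only when testing is easier than learning.

This necessary condition is not sufficient. Herman and Rothblum [17] exhibited natural properties with sublinear testers for which any saving by the verifier forces the prover to take linearly many samples. On the positive side, Goldreich and Rothblum [16] constructed artificial properties that have doubly-sublinear proofs. Goldreich, Herman and Rothblum [13] then found two natural examples, by asking the prover to show that the input is *far* from a property: far from uniform, or far from being a pair of identical distributions.

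The protocols behind the main results of [13] count collisions, and are tailored to these two problems. This leaves open whether the savings are due to collision statistics or to the nature of farness claims. We show that they are due to the latter. For a broad class of farness claims, the verifier can save a factor of $k$ over any given tester if the prover pays a factor of $O(k)$.

### 1.1 The problems we consider

We generalize the problems of [13] in two ways. The first concerns the distance. For a class $\mathcal F$ of functions from the domain to $[0,1]$, let
$$d_{\mathcal F}(X,Y)=\sup_{f\in\mathcal F}\big|\mathrm E_X[f]-\mathrm E_Y[f]\big|.$$
The class of all functions gives the total variation distance. Other choices include unions of intervals, bounded Lipschitz functions and small circuits (see [2]). When no class is mentioned, "far" and "close" refer to total variation.

**Definition 1.1** ($\epsilon$-FARNESS with respect to $\mathcal F$): *An instance is a pair $(X_1,X_2)$ of distributions over $[n]$. It is a* YES*-instance if $d_{\mathcal F}(X_1,X_2)>\epsilon$, and a* NO*-instance if $X_1=X_2$.*

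The second generalization concerns the NO-instances.

**Definition 1.2** (cell properties, and farness from them): *Fix a partition of a finite domain into cells, and a prescribed distribution on each cell. For an element $z$, let $z^*$ denote a fresh sample from the prescribed distribution of the cell of $z$. We call this operation* resampling, *and let $X^*$ be the distribution of $z^*$ when $z$ is drawn from $X$. The corresponding* cell property *is $\mathcal C=\{X:X^*=X\}$. In the problem of* $\epsilon$-farness from $\mathcal C$ with respect to $\mathcal F$, *the* YES*-instances satisfy $d_{\mathcal F}(X,X^*)>\epsilon$, and the* NO*-instances are the members of $\mathcal C$.*

With a single cell, $\mathcal C$ is the property of being equal to a fixed distribution. Taking the cells to be orbits gives invariance under a group action, such as exchangeability. Another example is the property that, in a sample $(x,y)$, the conditional distribution of $y$ given $x$ follows a specified model. For total variation, the distance between $X$ and $X^*$ is within a factor of two of the distance of $X$ from $\mathcal C$.

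### 1.2 Our results

A *$(t,m)$-proof system* is one in which the verifier takes at most $t$ samples and the honest prover takes at most $m$. In particular, a $T$-sample tester is a $(T,0)$-proof system.

**Theorem 1.3** (moving samples from the verifier to the prover): *There is a universal constant $c_1$ for which the following holds. Let $\mathcal F$ be any class, and let $\Pi_\epsilon$ be either $\epsilon$-FARNESS or $\epsilon$-farness from a cell property over $[n]$, with respect to $\mathcal F$. If $\Pi_{\epsilon/3}$ has a $T$-sample tester, then, for every $t$ with $c_1/\epsilon^2\le t\le T$, the problem $\Pi_\epsilon$ has a*
$$\big(t,\;O(T^2/t)\big)\text{-proof system.}$$
*More generally, a $(T,r)$-proof system for $\Pi_{\epsilon/3}$ yields a $(t,\,O(T(T+r)/t))$-proof system for $\Pi_\epsilon$. The verifier sends one message of $O(t\log n)$ bits, and the prover replies with two bits. The honest prover uses the given system as a black box, invoking it $\mathrm{poly}(T+r)$ times.*

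The hidden constants are universal, and the verifier depends neither on $\mathcal F$ nor on the tester. As in [13], the verifier uses private coins, and soundness refers to inputs that satisfy the property exactly.

The following table lists some consequences for constant $\epsilon$. Here $Q$ is a fixed distribution.

| Claim | Distinguishers | Tester | Prover, for a $t$-sample verifier |
|---|---|---|---|
| far from uniform | all functions | $O(\sqrt n)$ [22] | $O(n/t)$ |
| far from $Q$ | all functions | $O(\lVert Q\rVert_{2/3})$ [22] | $O(\lVert Q\rVert_{2/3}^2/t)$ |
| far from $Q$ | unions of $k$ intervals | $O(\sqrt k)$ [8] | $O(k/t)$ |
| FARNESS | unions of $k$ intervals | $O(k^{4/5})$ [9] | $O(k^{8/5}/t)$ |
| FARNESS | unions of $k$ disjoint axis-parallel boxes, fixed dimension | $\widetilde O(k^{6/7})$ [7] | $\widetilde O(k^{12/7})/t$ |

The first row is the result of [13] on farness from uniformity, without its logarithmic factors. It is optimal (see Section 5), so Theorem 1.3 cannot be improved in general. For FARNESS in total variation, a direct application gives a prover with $O(n^{4/3}/t)$ samples. The better bound $O(n/\sqrt t)$ of [13] follows from the same construction after a preprocessing step (see Section 4.2).

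Under a mild regularity assumption, Theorem 1.3 shows that the necessary condition mentioned above is also sufficient.

**Corollary 1.4** (when doubly-sublinear proofs of farness exist): *Fix $\epsilon>0$ and a sequence of problems as in Theorem 1.3, indexed by $n$. Let $T_\epsilon$ be the sample complexity of testing $\Pi_\epsilon$, and assume that $T_\epsilon\to\infty$ and $T_{\epsilon/3}=O(T_\epsilon)$. Let $L$ be any function of $n$, such as the sample complexity of learning. Then $\Pi_\epsilon$ has an $(o(T_\epsilon),o(L))$-proof system if and only if $T_\epsilon=o(L)$.*

Cell properties are convex, so it is natural to ask what remains true for other convex properties. For a property $\mathcal C$, let $s(\epsilon)$ be the least $s$ such that, for every $Q\in\mathcal C$, the empirical distribution of $s$ samples of $Q$ is at expected distance at most $\epsilon$ from $\mathcal C$.

**Theorem 1.5** (farness from convex properties): *Let $\mathcal C$ be a non-empty closed convex set of distributions over $[n]$. Let $\Pi_\epsilon$ be the problem whose* YES*-instances are $\epsilon$-far from $\mathcal C$ in total variation and whose* NO*-instances are in $\mathcal C$.*

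1. *$\Pi_\epsilon$ has a one-message $\big(O(\epsilon^{-2}),\,O(s(\epsilon/2)\cdot\epsilon^{-2}\log n)\big)$-proof system.*
2. *If $\Pi_\epsilon$ has a $(t,m)$-proof system, then $s(2\epsilon)=O(t(t+m)+\epsilon^{-2})$.*
3. *For some such $\mathcal C$, the problem $\Pi_\epsilon$ is testable with $O(\sqrt n)$ samples for every constant $\epsilon$, but every $(t,m)$-proof system for $\Pi_{1/2}$ has $t=\Omega(\sqrt n)$ or $m=\Omega(n)$.*

For constant $\epsilon$, Items 1 and 2 determine the cost of convincing a constant-sample verifier, up to a factor of $\log n$ and constant-factor changes in $\epsilon$. They also show that a $T$-sample tester for $\Pi_{\epsilon/4}$ yields an $(O(1),O(T^2\log n))$-proof system for $\Pi_\epsilon$. Item 3 shows that Theorem 1.3 does not extend to all convex properties. No computational efficiency is claimed in Theorem 1.5.

**Credits.** The verifier of Theorem 1.3 follows the graph non-isomorphism protocol [14], as do verifiers in [13]. Constant-sample verification of farness, with a prover that knows the input, was studied independently by Canonne et al. [3].

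The prover's task is a classification problem of the kind known as likelihood-free hypothesis testing. Gerber and Polyanskiy [12] found the relation $t\cdot m\approx T^2$ for several specific families of distributions, by analyzing explicit statistics. The two bounds for total variation over $[n]$ that we rederive, and their optimality, are essentially contained in [11, 12]. Our contribution is the derivation of the trade-off from an arbitrary tester.

Vadhan [21] and Kothari and Livni [19] turned refutation algorithms into learners by a hybrid argument followed by boosting. Their results correspond to the end of the trade-off at which $t$ is constant, with a polynomial loss. We follow their outline, but need a much more economical version of each step. Our boosting step uses the logistic filter of Bradley and Schapire [1].

In Section 5, the use of online learning to solve a game is from [10], the birthday argument is similar to one used for testers in [2], and the example in Item 3 is modeled on [17].

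**Organization.** Section 2 defines the model and the feature of testers that we use. Section 3 presents the main construction, and Section 4 derives Theorem 1.3 and its corollaries. Section 5 contains the lower bounds and the proof of Theorem 1.5.

## 2 Proof systems and detectors

We use the model of [13]. Both parties can sample the input distribution; for pairs, sample bounds refer to each of the two distributions. On a YES-instance, the honest prover makes the verifier accept with probability at least $2/3$. On a NO-instance, no prover makes it accept with probability above $1/3$. A cheating prover may know the input distribution, but does not see the verifier's samples or coins. Testers are oriented in the same way, so they accept the far instances.

Fix a cell property $\mathcal C$ over a domain $\Omega$; both parties can perform resampling. Note that $X^*\in\mathcal C$ for every $X$, and that resampling does not increase total variation distance. A function $h:\Omega\to\mathbb R$ is *centered* if it has mean zero under the prescribed distribution of every cell. In that case $\mathrm E_{X^*}[h]=0$ for every $X$. We write $(a)_+=\max(a,0)$.

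**Definition 2.1** (detectors): *A* $(T,r)$-detector *is a randomized algorithm $D$ that gets $T$* test elements *and $r$* auxiliary elements *of $\Omega$, and accepts or rejects. It* detects *a distribution $Z$ if the following two conditions hold, with all elements drawn independently.*

1. *When all elements are drawn from $Z$, it accepts with probability at least $3/5$.*
2. *When the test elements are drawn from $Z^*$ and the auxiliary ones from $Z$, it accepts with probability at most $1/3$.*

*Let $M=(X+X^*)/2$. We say that $D$* $\delta$-robustly detects *$X$ if it detects every $Z$ that is $\delta$-close to $M$ and satisfies $Z(z)\le4M(z)$ for all $z$.*

A proof system gives a detector by handing the test elements to the verifier and the auxiliary elements to the honest prover. The main case is that of a tester, where $r=0$.

## 3 Proving farness via a detector

The honest prover looks for a bounded function $f$ that tells $X$ from $X^*$. Define
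$$\Delta(f)=\mathrm E_X[f]-\mathrm E_{X^*}[f],\qquad V(f)=\mathrm E_X[f^2]+\mathrm E_{X^*}[f^2].$$
If $\Delta(f)\ge\gamma+\Omega(V(f))$, then evaluating $f$ on $O(1/\gamma)$ samples distinguishes the two distributions. So the goal is to reach $\gamma=\Theta(1/t)$.

The usual hybrid argument extracts from a $T$-sample tester a function with expected advantage $\Omega(1/T)$. This alone is useless here, because noticing such an advantage may take $T^2$ samples. In Section 3.1 we obtain advantage $\Omega(1/T)$ *in excess of the second moment*, and we obtain it reliably rather than only in expectation. This corresponds to $\gamma=\Omega(1/T)$, at a cost of $O(T+r)$ samples.

Repeating this step need not help, since the tester may point at the same feature of $X$ each time. In Section 3.2 we therefore filter the samples so as to cancel what has been found so far. The filtered distribution is still far from the property, so the tester must reveal something new. The gains then add up, and $O(T/t)$ rounds suffice.

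Throughout this section, $D$ is a $(T,r)$-detector and $c=1/180$.

### 3.1 Extracting a weak witness

**Lemma 3.1** (a weak witness): *There is a universal constant $B$ such that every sequence $S$ of $N=B\cdot(T+r)$ elements determines a centered function $h_S:\Omega\to[-1/4,1/4]$ with the following features.*

1. *If $D$ detects $Z$, and $S$ consists of independent samples of $Z$, then*
$$\mathrm E_S\left[\Big(\frac cT-\mathrm E_Z[h_S-h_S^2]\Big)_+\right]\le\frac{c}{200\,T}.$$
2. *Given $S$ and $z$, three invocations of $D$ suffice to generate a random value in $[-1/4,1/4]$ whose expectation is $h_S(z)$.*

**Proof:** Let $\ell=T+r$. Consider $j\in[T]$ and a tuple $A=(z_1,\dots,z_{j-1},z_{j+1},\dots,z_T;\,y)$ of $\ell-1$ elements, where $y$ stands for the $r$ auxiliary ones. Define
$$p(z)=\Pr\big[D\text{ rejects }(z_1,\dots,z_{j-1},z,z_{j+1}^*,\dots,z_T^*;\,y)\big],\qquad \bar p(z)=\mathrm E[p(z^*)],$$
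where the probability is over the resampling and the coins of $D$. Let
$$g_{j,A}(z)=\bar p(z)\cdot\big(\bar p(z)-p(z)\big).$$
Since $\bar p$ is constant on each cell, $g_{j,A}$ is centered. Also, $|g_{j,A}|\le1$.

Let $\bar g$ be the average of $g_{j,S_I}$ over all $j\in[T]$ and all ordered tuples $I$ of $\ell-1$ distinct indices in $[N]$, where $S_I$ lists the corresponding elements of $S$. We set $h_S=\bar g/4$.

For Item 2, pick $j$ and $I$ at random and output $b_1(b_2-b_3)/4$. Here $b_1,b_2,b_3$ are rejection indicators of independent runs of $D$, with means $\bar p(z),\bar p(z),p(z)$, respectively. We prove Item 1 in three steps.

*A telescoping inequality.* Fix any $\ell$-tuple $(z_1,\dots,z_T;y)$. For $0\le j\le T$, let $a_j$ be the probability that $D$ rejects $(z_1,\dots,z_j,z_{j+1}^*,\dots,z_T^*;y)$. Let $g_j=g_{j,A}(z_j)$, where $A$ is the tuple with $z_j$ omitted. Then $g_j=a_{j-1}(a_{j-1}-a_j)$, and so
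$$2g_j=a_{j-1}^2-a_j^2+(a_{j-1}-a_j)^2\ \ge\ a_{j-1}^2-a_j^2+g_j^2 .$$
Summing over $j$ gives
$$\sum_{j\in[T]}(2g_j-g_j^2)\ \ge\ a_0^2-a_T^2. \tag{1}$$

*Averaging within the sample.* Let $\Phi$ be the average of $a_0^2-a_T^2$ over all ordered $\ell$-tuples of distinct positions in $S$. Since $D$ detects $Z$, for a tuple of independent samples we have $\mathrm E[a_0^2]\ge(2/3)^2$ and $\mathrm E[a_T^2]\le\mathrm E[a_T]\le2/5$. Hence $\mathrm E[\Phi]\ge2/45=8c$.

Following Hoeffding [18], write $\Phi$ as an average, over all permutations of $S$, of the mean of $a_0^2-a_T^2$ on the $B$ consecutive blocks of length $\ell$. Each such mean has variance at most $1/B$, and therefore so does $\Phi$. Thus
$$\mathrm E[(8c-\Phi)_+]\le1/\sqrt B. \tag{2}$$

Let $\widehat{\mathrm E}_I$ denote the average over the $N'=N-\ell+1$ elements of $S$ whose positions are outside $I$. Inserting a random such position at place $j$ of a random $I$ gives a uniform $\ell$-tuple of distinct positions, independent of $j$. So Eq. (1) implies
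$$\operatorname*{avg}_{j,I}\ \widehat{\mathrm E}_I\big[2g_{j,S_I}-g_{j,S_I}^2\big]\ \ge\ \Phi/T. \tag{3}$$

*Passing from the sample to $Z$.* Fix $j$ and $I$, condition on $S_I$, and write $g=g_{j,S_I}$ and $v=\mathrm E_Z[g^2]$. The other $N'$ elements are independent samples of $Z$. Hence
$$Y=\widehat{\mathrm E}_I[2g-g^2]-\mathrm E_Z[2g-g^2]$$
has mean zero and variance at most $9v/N'$. Let $e_{j,I}=(Y-v/2)_+$, so that
$$\mathrm E_Z[2g-g^2/2]\ \ge\ \widehat{\mathrm E}_I[2g-g^2]-e_{j,I}. \tag{4}$$
If $v>0$ then $e_{j,I}\le Y^2/(2v)$, and if $v=0$ then $e_{j,I}=0$ almost surely. In both cases $\mathrm E[e_{j,I}]\le9/(2N')$, regardless of the value of $v$.

Let $\bar e$ be the average of the $e_{j,I}$. By concavity of $x\mapsto2x-x^2/2$, together with Eqs. (3) and (4),
$$\mathrm E_Z[h_S-h_S^2]=\frac18\,\mathrm E_Z[2\bar g-\bar g^2/2]\ \ge\ \frac18\Big(\frac\Phi T-\bar e\Big).$$
Using Eq. (2) and $N'\ge(B-1)T$, the expectation in Item 1 is at most
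$$\frac1{8T}\Big(\frac1{\sqrt B}+\frac9{2(B-1)}\Big).$$
This is at most $c/(200T)$ when $B$ is a sufficiently large constant. ∎

### 3.2 Accumulating weak witnesses

Let $M=(X+X^*)/2$. A sample of $M$ is obtained by taking a sample of $X$ and resampling it with probability $1/2$.

**Construction 3.2** (the prover's preparation): *The parameters are $\delta\in(0,1]$ and $\gamma$, where $1/T\le\gamma\le\delta^2/128$. Let $K=\lceil4\gamma T/c\rceil$. Starting with the zero function $u:\Omega\to\mathbb R$, perform at most $K$ rounds. In each round, let $f=\tanh(u/2)$ and proceed as follows.*

1. *Estimate $\mathrm E_M[|f|]$ using $\lceil1600K/\delta^2\rceil$ fresh samples of $M$. If the estimate exceeds $3\delta/8$, leave the loop.*
2. *Draw fresh samples $z$ of $M$, retaining each with probability $w(z)=(1-f(z))/2$, until $N$ have been retained. Call the retained sequence $S$.*
3. *Let $\tilde h(z)$ be the average of $(800T/c)^2$ independent estimates of $h_S(z)$, as in Item 2 of Lemma 3.1. The coins for these estimates are chosen once and used for all $z$, so $\tilde h$ is a function. Replace $u$ by $u+\tilde h$.*

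*Output $f=\tanh(u/2)$ for the final $u$. If Step 2 needs more than $400KN$ samples over all rounds, stop and output the zero function.*

Since $\gamma T\ge1$, we have $K\le5\gamma T/c$, and so $K/\delta^2=O(T)$. Hence the construction takes $O(K\cdot(T+r))$ samples of $X$. The function $u$ is stored implicitly, and evaluating it at one point takes $O(KT^2)$ invocations of $D$.

**Lemma 3.3** (the gains add up): *If $D$ $\delta$-robustly detects $X$, then, with probability at least $0.93$, the output satisfies*
$$\Delta(f)\ \ge\ \gamma+V(f)/8. \tag{5}$$

**Proof:** We use the potential
$$J(u)=\mathrm E_X[\ln(1+f)]+\mathrm E_{X^*}[\ln(1-f)],\qquad\text{where } f=\tanh(u/2).$$
Initially $J=0$. Since $\ln(1+x)\le x-x^2/4$ for $|x|<1$, we always have
$$\Delta(f)\ \ge\ J(u)+V(f)/4. \tag{6}$$
Next, $1+f=2/(1+e^{-u})$ and $\ln(1-f)=\ln(1+f)-u$. Therefore
$$J(u)=2\,\mathrm E_M\Big[\ln\frac2{1+e^{-u}}\Big]-\mathrm E_{X^*}[u]. \tag{7}$$
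Finally, $\ln(1+f)$ and $\ln(1-f)$ are $1$-Lipschitz functions of $u$, so
$$|J(u)-J(u')|\le2\,\mathrm E_M[|u-u'|]. \tag{8}$$

Call an estimate in Step 1 *bad* if it errs by more than $\delta/8$. By Chebyshev's inequality and a union bound, a bad estimate occurs with probability at most $0.01$. We analyze a modified run that has no cap on Step 2 and is terminated at the first bad estimate.

*The effect of one round.* Consider a round of the modified run that reaches Step 2, and condition on the past. Then $\mathrm E_M[|f|]\le\delta/2$, so the number $\rho=2\,\mathrm E_M[w]=1-\mathrm E_M[f]$ lies in $[1/2,3/2]$. The retained samples are independent and have distribution $Z=(1-f)M/\rho$. We have $Z\le4M$ pointwise, and the distance between $Z$ and $M$ is
$$\frac1{2\rho}\,\mathrm E_M\big[|f-\mathrm E_M[f]|\big]\ \le\ \frac{\mathrm E_M[|f|]}{\rho}\ \le\ \delta.$$
Hence $D$ detects $Z$.

Let $h=h_S$. Since $h$ is centered, adding it to $u$ does not change the last term of Eq. (7). Using $w=e^{-u}/(1+e^{-u})$, we get
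$$\begin{aligned}
J(u+h)-J(u)&=-2\,\mathrm E_M\big[\ln\big(1+w\cdot(e^{-h}-1)\big)\big]\\
&\ge2\,\mathrm E_M\big[w\cdot(1-e^{-h})\big]\\
&\ge2\,\mathrm E_M\big[w\cdot(h-h^2)\big]\;=\;\rho\cdot\mathrm E_Z[h-h^2].
\end{aligned}$$
Define the non-negative *loss* of the round as
$$\lambda=\frac32\Big(\frac cT-\mathrm E_Z[h-h^2]\Big)_++2\,\mathrm E_M[|\tilde h-h|].$$
By Eq. (8) and $\rho\in[1/2,3/2]$,
$$J(u+\tilde h)-J(u)\ \ge\ \frac c{2T}-\lambda. \tag{9}$$
For each $z$, the expectation of $|\tilde h(z)-h(z)|$ is at most $c/(800T)$. Together with Lemma 3.1, this gives $\mathrm E[\lambda]\le c/(100T)$.

*The entire run.* The expected total loss is at most $Kc/(100T)\le\gamma/20$, so it exceeds $\gamma$ with probability at most $0.05$. Each sample in Step 2 is retained with probability $\rho/2\ge1/4$, so the cap is exceeded with probability at most $0.01$. Hence, with probability at least $0.93$, no estimate is bad, the cap is respected, and the total loss is at most $\gamma$. In this event the actual run agrees with the modified one, and there are two cases.

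- If all $K$ rounds are completed, then Eq. (9) gives $J(u)\ge Kc/(2T)-\gamma\ge\gamma$. Now Eq. (6) implies Eq. (5).
- If the loop is left in Step 1, then $J(u)\ge-\gamma$ and $\mathrm E_M[|f|]\ge\delta/4$. Thus $V(f)=2\,\mathrm E_M[f^2]\ge\delta^2/8\ge16\gamma$. By Eq. (6), $\Delta(f)\ge-\gamma+V(f)/4\ge\gamma+V(f)/8$. ∎

### 3.3 The protocol

**Protocol 3.4** (proof of farness, with parameters $t$ and $\delta$): *Let $t'=\lfloor t/2\rfloor$ and $\gamma=640/t'$.*

1. *The verifier draws two batches, each of $t'$ samples of $X$. For each batch it tosses a secret coin, which determines whether the batch is left intact or all its elements are resampled. It sends both batches.*
2. *The honest prover obtains $f$ from Construction 3.2. For each received batch $(x_1,\dots,x_{t'})$, it resamples the elements and computes $d_i=f(x_i)-f(x_i^*)$. It answers "intact" if*
$$\frac1{t'}\sum_{i\in[t']}\big(d_i-d_i^2/32\big)>\gamma/2,$$
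*and "resampled" otherwise.*
3. *The verifier accepts if both answers are correct.*

The conditions $1/T\le\gamma\le\delta^2/128$ hold whenever $c_0/\delta^2\le t\le T$, for a suitable universal constant $c_0$.

If $X\in\mathcal C$, then the message is independent of the two coins, so any prover succeeds with probability at most $1/4$.

For completeness, suppose that $f$ satisfies Eq. (5). Consider one batch and fix its coin. Let $\xi_i=d_i-d_i^2/32$ and $v=\mathrm E[d_i^2]$.

- If the batch is intact, then $\mathrm E[d_i]=\Delta(f)$ and $v\le2V(f)$. Hence $\mathrm E[\xi_i]\ge\gamma+v/32$.
- If the batch is resampled, then both $x_i$ and $x_i^*$ have distribution $X^*$. Hence $\mathrm E[\xi_i]=-v/32$.

In both cases the mean lies on the correct side of the threshold, at distance at least $\gamma/2+v/32$. The $\xi_i$ are independent, and $\mathrm E[\xi_i^2]\le2v$ because $|d_i|\le2$. By Chebyshev's inequality, the answer is wrong with probability at most
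$$\frac{2v}{t'\,(\gamma/2+v/32)^2}\ \le\ \frac{32}{t'\gamma}\ =\ 0.05.$$
By Lemma 3.3, the verifier accepts with probability at least $0.93-2\cdot0.05$. We have proved the following.

**Theorem 3.5** (a proof of farness from a detector): *Let $\mathcal C$ be a cell property, $D$ a $(T,r)$-detector, $\delta\in(0,1]$, and $c_0/\delta^2\le t\le T$. In Protocol 3.4, the verifier takes at most $t$ samples. The honest prover takes $O(T(T+r)/t)$ samples and invokes $D$ at most $\mathrm{poly}(T+r)$ times. Furthermore:*

1. *If $X\in\mathcal C$, then every prover is accepted with probability at most $1/4$.*
2. *If $D$ $\delta$-robustly detects $X$, then the honest prover is accepted with probability at least $4/5$.*

Soundness does not involve $D$ at all. The honest prover may therefore choose its detector after looking at samples of the input, a freedom that we use in Section 4.2.

## 4 Proof systems for the specific problems

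### 4.1 Establishing Theorem 1.3 and Corollary 1.4

Assume that $\Pi_{\epsilon/3}$ has a $(T,r)$-proof system. By Theorem 3.5, it suffices to find an $(O(T),O(r))$-detector, with at least $T$ test elements, that $\Omega(\epsilon)$-robustly detects every YES-instance of $\Pi_\epsilon$.

**Farness from a cell property.** Let $D$ emulate the given system, handing the test elements to the verifier and the auxiliary elements to the honest prover. Let $X$ be a YES-instance, and let $Z$ be $\delta$-close to $M$, where $\delta=\epsilon/12$. Since $M-M^*=(X-X^*)/2$, and $Z^*$ is $\delta$-close to $M^*$,
$$d_{\mathcal F}(Z,Z^*)\ \ge\ d_{\mathcal F}(M,M^*)-2\delta\ >\ \epsilon/3.$$
So Condition 1 of Definition 2.1 follows from completeness. Condition 2 follows from soundness: the verifier's input $Z^*$ is in $\mathcal C$, and running the honest prover on samples of $Z$ is one possible cheating strategy.

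**FARNESS.** Represent $(X_1,X_2)$ by the distribution $X$ of $(x,b)\in[n]\times\{1,2\}$, where the label $b$ is uniform and $x$ is drawn from $X_b$. The cells are the sets $\{(x,1),(x,2)\}$, each with the uniform distribution. Then $X\in\mathcal C$ if and only if $X_1=X_2$.

The detector takes $400T$ test elements and $400r$ auxiliary elements. It hands the verifier the first $T$ test elements with each label, and hands the prover the first $r$ auxiliary elements with each label. If there are not enough of them, it rejects.

Let $(X_1,X_2)$ be a YES-instance, and let $Z$ be $\delta$-close to $M$, where $\delta=\epsilon/24$. Write $Z_b$ and $M_b$ for the distributions of $x$ conditioned on the label $b$. Then $M_1=(3X_1+X_2)/4$ and $M_2=(X_1+3X_2)/4$. Each label has probability $1/2$ under $M$, so $Z_b$ is $2\delta$-close to $M_b$. Hence
$$d_{\mathcal F}(Z_1,Z_2)>\epsilon/2-4\delta=\epsilon/3.$$
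Each label has probability at least $1/4$ under $Z$, so by Chebyshev's inequality a shortage occurs with probability below $0.05$. Given the labels, the parties receive independent samples of $Z_1$ and $Z_2$. Thus $D$ accepts with probability at least $2/3-0.05>3/5$.

When the test elements are drawn from $Z^*$, the verifier receives samples of two identical distributions, independently of the prover's samples. So $D$ accepts with probability at most $1/3$. This completes the proof of Theorem 1.3. ∎

**Proof of Corollary 1.4:** A $(t,m)$-proof system yields a tester with $t+m$ samples. So $t=o(T_\epsilon)$ and $m=o(L)$ imply $T_\epsilon=o(L)$. Conversely, suppose that $T_\epsilon=o(L)$, and let $k=\min(\sqrt{L/T_\epsilon},\sqrt{T_\epsilon})$, which tends to infinity. Theorem 1.3 with $t=\lceil T_\epsilon/k\rceil$ gives a prover with $O(kT_\epsilon)=o(L)$ samples. ∎

### 4.2 FARNESS in total variation

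We use the tester of Chan et al. [4] (see also [6]). For two distributions over a domain of size $n'$, both of $\ell_2$-norm at most $\beta$, it tells identical from $\epsilon$-far using $O(\beta n'/\epsilon^2)$ samples. The prover makes $\beta$ small, once and for all, by the splitting technique of Diakonikolas and Kane [6].

**Corollary 4.1** (the trade-off of [13] for FARNESS): *For $c_1/\epsilon^2\le t\le n^{2/3}$, the problem $\epsilon$-FARNESS in total variation has a $(t,m)$-proof system with*
$$m=O\Big(\frac n{\epsilon^2\sqrt t}+\frac n{\epsilon^4t}\Big).$$

**Proof:** Let $\mu=(X_1+X_2)/2$ and $k=\min(n,\lceil n/(\epsilon^2\sqrt t)\rceil)$. The prover takes $k$ samples of $\mu$, and lets $n_i$ be one plus the number of occurrences of $i$. *Splitting* maps $i$ to a uniform element of $\{i\}\times[n_i]$. It preserves total variation distance, and its range has size at most $2n$.

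The image of $\mu$ has squared norm $\sum_i\mu(i)^2/n_i$. Since $\mathrm E[1/n_i]\le1/((k+1)\mu(i))$, this is at most $10/k$ with probability at least $0.9$. Assume that this event occurs.

The prover uses the detector of Section 4.1, built from the algorithm that splits its samples and runs the tester of [4] with proximity $\epsilon/3$. Every $Z$ relevant to robust detection satisfies $Z\le4M$. So $Z_1$, $Z_2$ and the distribution of $x$ under $Z$ are all at most $16\mu$ pointwise, and their images have norm $O(1/\sqrt k)$. Hence $T=O(n/(\epsilon^2\sqrt k))$ samples suffice. We may take $T\ge t$, because $t\le n^{2/3}$ implies $n/(\epsilon^2\sqrt k)=\Omega(t)$.

By Theorem 3.5, the prover takes $k+O(T^2/t)$ samples, which is the stated bound, and is accepted with probability at least $0.9\cdot0.8>2/3$. ∎

This accounts for the square root in [13]. For constant $\epsilon$, a prover with $m$ samples can reduce the cost of testing to $T\approx n/\sqrt m$, and then $t\cdot m\approx T^2$ reads $m\approx n/\sqrt t$.

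## 5 Lower bounds, and arbitrary convex properties

We begin with a constraint that applies to every promise problem regarding a single distribution.

**Lemma 5.1** (empirical distributions of NO-instances): *Suppose that a promise problem has a $(t,m)$-proof system, and let $s\ge6t(t+m)$. For every* NO*-instance $Q$, the empirical distribution of $s$ samples of $Q$ is a* YES*-instance with probability at most $3/4$.*

**Proof:** Draw $z_1,\dots,z_s$ from $Q$, and run the honest parties on the empirical distribution. Each of their samples is $z_i$ for an independent uniform index $i\in[s]$. With probability at least $5/6$, the verifier's indices are distinct from each other and from the prover's indices.

Modify the experiment by giving the verifier fresh samples of $Q$ whenever this fails. Now the verifier's samples are independent samples of $Q$, and they are independent of the prover's samples. So it accepts with probability at most $1/3$. In the original experiment it therefore accepts with probability at most $1/2$, and the claim follows from completeness. ∎

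The empirical distribution of fewer than $n/2$ samples is always $1/2$-far from the uniform distribution $U_n$. Hence proving $1/2$-farness from $U_n$ requires $t(t+m)=\Omega(n)$. Since $T=O(\sqrt n)$ here, the prover of Theorem 1.3 is optimal for this problem, for every $t=o(\sqrt n)$ in the theorem's range.

We now prove Theorem 1.5. Let $G(z_1,\dots,z_s)$ be the distance from $\mathcal C$ of the empirical distribution of $z_1,\dots,z_s$. Changing one argument changes $G$ by at most $1/s$.

**Proof of Item 1:** We use a standard fact about online learning, obtained by following the regularized leader with the entropy regularizer [20, Sec. 2]. For a closed convex set $\mathcal C$ of distributions over $[n]$ and any $K$, there is a rule that chooses $R_i\in\mathcal C$ as a function of $f_1,\dots,f_{i-1}$ such that, for all $f_1,\dots,f_K:[n]\to[0,1]$,
$$\max_{Q\in\mathcal C}\sum_{i\in[K]}\mathrm E_Q[f_i]\ \le\ \sum_{i\in[K]}\mathrm E_{R_i}[f_i]+O\big(\sqrt{K\log n}\big). \tag{10}$$

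Let $s=s(\epsilon/2)$, and let $K=O(\epsilon^{-2}\log n)$ be sufficiently large. In round $i\in[K]$, the prover computes $R_i$ and picks $j\in[s]$ uniformly. It draws $x_1,\dots,x_{j-1}$ from $X$ and $y_{j+1},\dots,y_s$ from $R_i$. It lets $f_i$ be the function
$$z\mapsto s\cdot G(x_1,\dots,x_{j-1},z,y_{j+1},\dots,y_s),$$
shifted so that its minimum is $0$. Thus $f_i$ takes values in $[0,1]$.

The prover sends the $K$ tuples, which determine $f=\frac1K\sum_if_i$. The verifier accepts if the average of $f$ on $O(\epsilon^{-2})$ samples exceeds $\max_{Q\in\mathcal C}\mathrm E_Q[f]+\epsilon/8$. Every well-formed message determines a $[0,1]$-valued function, so soundness follows from Chebyshev's inequality.

For completeness, let $X$ be $\epsilon$-far from $\mathcal C$, and condition on the first $i-1$ rounds. Let $H_j$ be the expectation of $G$ when its first $j$ arguments are drawn from $X$ and the others from $R_i$. The expected value of $\mathrm E_X[f_i]-\mathrm E_{R_i}[f_i]$ is
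$$\frac1s\sum_{j\in[s]}s\cdot(H_j-H_{j-1})=H_s-H_0.$$
Distance from a convex set is a convex function, so $H_s>\epsilon$ by Jensen's inequality. Also $H_0\le\epsilon/2$, because $R_i\in\mathcal C$.

By Azuma's inequality, with probability at least $0.9$ the average of $\mathrm E_X[f_i]-\mathrm E_{R_i}[f_i]$ over the rounds is at least $3\epsilon/8$. By Eq. (10), we then have $\mathrm E_X[f]\ge\max_{Q\in\mathcal C}\mathrm E_Q[f]+\epsilon/4$, and the verifier accepts with probability at least $0.9$. ∎

**Proof of Item 2:** Let $s=6t(t+m)+\lceil\epsilon^{-2}\rceil$, and draw the arguments of $G$ from some $Q\in\mathcal C$. By Lemma 5.1, $\Pr[G\le\epsilon]\ge1/4$. By the Efron–Stein inequality, $\mathrm{Var}[G]\le1/(4s)\le\epsilon^2/4$. If $\mathrm E[G]$ exceeded $2\epsilon$, Chebyshev's inequality would give $\Pr[G\le\epsilon]<1/4$. Hence $s(2\epsilon)\le s$. ∎

**Proof of Item 3:** Let $\mathcal C=\{Q:\lVert Q\rVert_2^2\le2/n\}$. Equivalently, $Q\in\mathcal C$ if and only if $\lVert Q-U_n\rVert_2^2\le1/n$.

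If $X$ is $\epsilon$-far from $\mathcal C$, then $(1-\epsilon)X+\epsilon U_n\notin\mathcal C$, which implies $\lVert X\rVert_2^2>(2+2\epsilon)/n$. The collision probability $\lVert X\rVert_2^2$ can be estimated within any constant relative error using $O(\sqrt n)$ samples [15]. This gives the tester.

For the lower bound, let $s=\lfloor n/16\rfloor$, and let $X$ be the empirical distribution of $s$ uniform samples $z_1,\dots,z_s$. By the Cauchy–Schwarz inequality, every $Q\in\mathcal C$ assigns the support of $X$ mass at most $\sqrt{2s/n}<1/2$. So $X$ is always a YES-instance of $\Pi_{1/2}$.

Run the honest parties on $X$ using random indices, as in Lemma 5.1. Let $I$ be the set of the prover's indices, and define
$$Q=\frac1s\sum_{i\in I}\mathbf 1_{z_i}+\Big(1-\frac{|I|}s\Big)U_n,$$
where $\mathbf 1_z$ is the point mass at $z$. We have $\mathrm E\big[\lVert Q-U_n\rVert_2^2\big]\le m/s^2$, so $Q\notin\mathcal C$ with probability at most $mn/s^2$.

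Condition on the prover's indices and on $(z_i)_{i\in I}$, which fixes both $Q$ and the prover's samples. The verifier's samples can be coupled with independent samples of $Q$ so that they agree unless two of the verifier's indices coincide. This happens with probability at most $t^2/s$. By completeness and soundness,
$$\frac23\ \le\ \frac13+\frac{mn}{s^2}+\frac{t^2}s .$$
Hence $m=\Omega(n)$ or $t=\Omega(\sqrt n)$. ∎
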